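# Nash Stable Task Allocation for Socially Inhibited Agents in Logarithmically Many Network Sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how fast $n$ self-interested agents can agree on a Nash stable allocation to $m$ tasks. Each agent has its own utility function, which is only required to be non-increasing in the number of co-workers (*social inhibition*). The network is fixed and connected, with bidirectional links and diameter $d_G$. We give a deterministic distributed algorithm that finds an exactly Nash stable partition in $O(d_G m^3\log n)$ time steps with messages of $O(m^2\log n)$ bits. The bound stated for the GRAPE framework is $O(d_G n^2)$ steps, with messages that list all $n$ agents. For a fixed number of tasks, messages of $B\ge\log^2 n$ bits and $3\le d_G\le n/2$, we show that the optimal worst-case time is
$$\Theta\!\left(d_G\Big(1+\frac{\log n}{\log (d_GB)}\Big)\right),$$
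with or without randomization. In contrast, $\Omega(n/B)$ steps are needed, even for one task and constant diameter, if utilities may be single-peaked or if an optimal partition is required.

**Index Terms**—Task allocation, robotic swarms, hedonic games, congestion games, distributed algorithms, communication complexity.

## I. Introduction

A robotic swarm usually has far more members than tasks. Its members differ in position, remaining energy and ownership, so they disagree about which tasks are attractive. They must nevertheless divide themselves into teams, using links whose capacity does not grow with the swarm.

Jang, Shin and Tsourdos [1] modeled this problem as an anonymous hedonic game, called GRAPE. Its goal is a *Nash stable* partition, from which no agent wishes to move. Such a partition exists whenever agents weakly prefer smaller teams. A main concern of [1] is that the decision process be *scalable* and *predictable*. However, its time bound is quadratic in the number of agents, and every message contains a whole partition.

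Some polynomial dependence on the swarm size might seem unavoidable. Every agent holds a private table of $mn$ utilities, the game need not have a potential function, and one move can set off a long chain of displacements. Approximate team sizes do not suffice, because a single misplaced agent destroys stability.

This paper shows that, under social inhibition and with bidirectional links, the dependence is only logarithmic. The agents repeatedly count how many of them would like to move between each pair of tasks. After $O(m^3\log n)$ such counts, each taking one sweep of the network, they hold an exactly Nash stable partition. No utility value is transmitted. For fixed $m$ and messages of at least $\log^2 n$ bits, a variant of the method is optimal up to a constant factor.

Section II reviews earlier work and lists the contributions. Section III presents the algorithm and proves convergence. Section IV gives the upper and lower bounds on running time. Section V shows what happens when the assumptions are dropped, and Section VI concludes.

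## II. Related Work

### A. Decentralized Allocation in Large Populations

Population-level methods steer a swarm toward a prescribed distribution over the tasks [2]. They do not aim at stability under individual preferences. For identical agents and identical resources, Berenbrink et al. [3] reach an exact equilibrium in $O(\log\log n+m^4)$ expected rounds. Cummings et al. [4] observe that $O(m\log n)$ bits of cutoffs can coordinate a stable matching, but their coordinator sees all preferences.

### B. Hedonic Games and Congestion Games

The games of [1], which builds on Darmann [5], are the player-specific singleton congestion games of Milchtaich [6]. He proved that an equilibrium exists and is reachable by best responses, although best responses can also cycle. Ackermann and Röglin [7] conjectured that a random order of moves can take superpolynomial time. These procedures move one agent at a time. We know of no earlier distributed algorithm for this class whose time and message size are both polylogarithmic in $n$ for fixed $m$ and $d_G$.

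### C. Fixed Points and Distributed Selection

Our *levels* play the role of cutoffs in matching markets [8]. Our balance conditions are related to the overdemanded sets of ascending auctions [9]. The reweighting argument follows Clarkson [10].

The closest algorithmic work concerns $\ell_1$-contractions. Haslebacher et al. [11] approximate their fixed points with polynomially many queries. Fan and Kim [12] solve the related ARRIVAL problem in polynomial time, using a model that is exact in selected places and averaged elsewhere. Polynomial-time algorithms for general $\ell_1$-contractions followed [13], [14].

We claim no novelty for the general strategy of refining a coarse model. We also expect that [13], [14], combined with the reduction in Section III-B, would give some bound polynomial in $m$ and $\log n$. We do not use them. Our direct method is exact and uses only integer counts, and it yields the optimal tradeoff between time and bandwidth for fixed $m$.

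With one task, the problem resembles distributed selection. There, Kuhn, Locher and Wattenhofer [15] proved a $\Theta(d_G\log n/\log d_G)$ bound for a restricted class of algorithms. Our lower bound uses round elimination [16], [17] for pointer chasing in trees, which was applied to selection in [18].

### D. Main Contributions

1. Under Assumptions 1–3 below, an exactly Nash stable partition is found deterministically in $O(d_Gm^3\log n)$ steps with $O(m^2\log n)$-bit messages (Theorems 1 and 2).
2. Under the same assumptions, with fixed $m$, $B\ge\log^2 n$ and $3\le d_G\le n/2$, the optimal time is determined up to a constant factor (Theorems 2 and 3).
3. The time becomes $\Omega(n/B)$ for single-peaked utilities, for optimal partitions, and for one-way broadcast networks of unknown size (Theorem 4).

**Table I. Nomenclature**

| Symbol | Description |
|---|---|
| $n,\ m$ | numbers of agents and tasks |
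| $d_G,\ B$ | network diameter, bits per message |
| $S_j$ | coalition for task $t_j$, where $t_0$ is the void task |
| $x_j$ | level of task $t_j$, between $0$ and $N=n^2$ |
| $s(\ell)$ | number of seats at level $\ell$ |
| $q_i(\ell)$ | coalition size quoted to agent $a_i$ at level $\ell$ |
| $z_J(x)$ | excess demand for the task set $J$ |

Logarithms are to base 2.

## III. Allocation by Census on Reweighted Grids

### A. Problem Formulation

**Problem 1.** There are agents $a_1,\dots,a_n$, with $n\ge2$, tasks $t_1,\dots,t_m$, and a void task $t_0$. Agent $a_i$ receives utility $u_i(t_j,p)\in\mathbb R$ for doing $t_j$ in a coalition of size $p$, and $u_i(t_0,p)=0$. Find a partition $(S_0,\dots,S_m)$ of the agents that is *Nash stable*:
$$u_i(t_j,|S_j|)\ \ge\ u_i(t_k,|S_k|+1)\qquad\text{for all } j,\ a_i\in S_j,\ k\ne j .$$
Each agent must output its own task.

**Assumption 1** (*Social inhibition*). Every $u_i(t_j,p)$ is non-increasing in $p$. Ties are allowed. This is the SPAO condition of [1].

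**Assumption 2** (*Communication*). The network is fixed and connected, and its links are reliable and bidirectional. In one time step, an agent may send at most $B\ge\log n$ bits to each neighbor. Agents have distinct $O(\log n)$-bit identifiers and follow the protocol.

**Assumption 3** (*Prior information*). An agent knows only the task list, its identifier, its links and its own utilities.

### B. Proposed Approach: Levels and Seats

A change of one in a coalition's size can alter the choices of many agents at once. We therefore divide each such change into $n+1$ smaller steps. Let $N=n^2$. For a *level* $\ell\in\{0,\dots,N\}$, define
$$s(\ell)=\Big\lceil \frac{\ell}{n+1}\Big\rceil,\qquad q_i(\ell)=1+\Big\lceil\frac{\ell-i}{n+1}\Big\rceil .$$
A task at level $\ell$ offers $s(\ell)$ seats and quotes the size $q_i(\ell)$ to agent $a_i$. These functions have three properties.

- **(L1)** $s(0)=0$, $s(N)=n$, and $1\le q_i(\ell)\le n$.
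- **(L2)** $s(\ell)\le q_i(\ell)\le s(\ell)+1$.
- **(L3)** From $\ell$ to $\ell+1$, exactly one of $s,q_1,\dots,q_n$ changes, and it rises by one.

For (L3), note that $s$ rises when $\ell\equiv0$ and $q_i$ rises when $\ell\equiv i$, modulo $n+1$.

**Definition 1** (*Favorite and excess demand*). The *score* of option $j\in\{0,\dots,m\}$ at level $\ell$ is the pair
$$v_i(j,\ell)=\big(u_i(t_j,q_i(\ell)),\,-j\big),$$
compared lexicographically. Given levels $x=(x_1,\dots,x_m)$, with $x_0=0$, the *favorite* $F_i(x)$ is the option maximizing $v_i(j,x_j)$. For $J\subseteq\{1,\dots,m\}$, let
$$z_J(x)=\big|\{i:F_i(x)\in J\}\big|-\sum_{j\in J}s(x_j),\qquad z_j=z_{\{j\}} .$$

Scores are non-increasing in the level, and different options never tie.

**Lemma 1.**

(a) *If $x\le x'$ on $J$ and $x\ge x'$ outside $J$, then $z_J(x)\ge z_J(x')$.*

(b) *Raising $x_j$ by one lowers $z_j$ by at most one.*

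(c) *If $z_j(x)=0$ for every task $j$, then assigning each agent to its favorite is Nash stable.*

*Proof.* (a) In passing from $x'$ to $x$, scores in $J$ do not fall and other scores do not rise. A favorite in $J$ therefore stays in $J$. The number of seats in $J$ does not rise.

(b) By (L3), either one seat is added and no favorite changes, or no seat is added and at most one favorite changes.

(c) We have $|S_j|=s(x_j)$ for $j\ge1$. For $a_i\in S_j$ and $k\ne j$, (L2) and the definition of a favorite give
$$u_i(t_j,|S_j|)\ge u_i(t_j,q_i(x_j))\ge u_i(t_k,q_i(x_k))\ge u_i(t_k,|S_k|+1).$$
For the void task, the corresponding outer inequality is an equality. ∎

### C. Balanced Points of a Coarse Grid

Raising levels one unit at a time would be too slow, so we restrict them to a few values.

**Definition 2** (*Grid and cells*). A *grid* consists of sets $G_1,\dots,G_m$ with $\{0,N\}\subseteq G_j\subseteq\{0,\dots,N\}$. For a grid point $x\in\prod_jG_j$, let $x_j^-$ be the predecessor of $x_j$ in $G_j$, or $-1$ if $x_j=0$. The *cell* of task $j$ is
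$$C_j(x)=\{x_j^-+1,\dots,x_j\}.$$
It is *short* if it has one element and *long* otherwise. Put $\hat x_j=x_j$ for a short cell and $\hat x_j=x_j^-$ for a long cell.

Write $[x,x']_J$ for the vector equal to $x$ on $J$ and to $x'$ elsewhere.

**Definition 3** (*Balanced point*). A grid point $x$ is *balanced* if every nonempty task set $J$ satisfies:

- **(B1)** $z_J([x,\hat x]_J)\le0$;
- **(B2)** $z_J([x^-,x]_J)>0$, provided that $x_j>0$ for all $j\in J$.

Both conditions involve $z$ only at grid points.

**Lemma 2.** *If $x$ is balanced and all its cells are short, then $z_j(x)=0$ for every task $j$.*

*Proof.* Here $\hat x=x$, so (B1) gives $z_j(x)\le0$. If $x_j=0$, there are no seats, so $z_j(x)\ge0$. If $x_j>0$, then (B2) with $J=\{j\}$ and Lemma 1(b) give $z_j(x)\ge0$. ∎

Algorithm 1 finds a balanced point while keeping a tentative partition. An agent in $S_j$ is *content* if its favorite is $j$, and *restless* otherwise. A task $j\ge1$ is *overfull* if $|S_j|>s(x_j)$.

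> **Algorithm 1: Coarse run on a grid**
>
> 1. Set $x=0$ and place every agent at its favorite.
> 2. *Census.* For all $j,k$, count the members of $S_j$ whose favorite is $k$. Call this number $M_{jk}$.
> 3. *Rebalancing.* Consider the digraph with an arc $j\to k$ whenever $j\ne k$ and $M_{jk}>0$. Update $M$ as agents move.
>    - While there is a directed cycle, let $f$ be its smallest count, and move $f$ restless agents to their favorites along each of its arcs.
>    - Then visit the tasks in topological order. At task $j$, move restless members to their favorites until $j$ is not overfull or has no restless member.
> 4. If no task is overfull, return $x$. Otherwise *raise* one overfull task $j$ by replacing $x_j$ with its successor in $G_j$, and go to Step 2.

**Lemma 3.** *Algorithm 1 makes at most $\sum_j(|G_j|-1)$ raises and returns a balanced point.*

*Proof.* A task at level $N$ has $n$ seats and is never overfull. Every raise is therefore possible, and the bound follows.

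We use three facts about the run.

- **(F1)** Agents move only to their favorites. A content member of $S_j$ stays content until $j$ is raised, because other levels only rise. In particular, members of $S_0$ are always content.
- **(F2)** After rebalancing, an overfull task has no restless member. This holds because nobody arrives at a task after its turn in the topological order.
- **(F3)** Rebalancing never takes $|S_j|$ below the smaller of its previous value and $s(x_j)$.

Every task with $x_j>0$ satisfies
$$|S_j|\ge s(x_j^-),\tag{1}$$
$$v_i(j,x_j^-)>v_i(k,x_k)\quad\text{for all }a_i\in S_j,\ k\ne j.\tag{2}$$
Indeed, just after $j$ is raised, (1) holds strictly, and (2) holds by (F2). Until the next raise of $j$, (F3) preserves (1). Inequality (2) holds for each new member by (F1), and raises of other tasks preserve it.

Next, we show that after each rebalancing, *a task with a short cell has no restless member*. For $x_j=0$, this follows from (F1). Otherwise, the last raise of $j$ was by one unit, and all members were content just before it. By (L3), there are two cases.

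- The raise added a seat. Then no score changed, and all members stayed content.
- The raise changed one quote. Then $j$ stayed overfull and had at most one restless member. The next rebalancing moves that member, either on a cycle or at the turn of $j$.

From then on, (F1) keeps all members content.

Now let $x$ be the returned point. To prove (B1), take $a_i\in S_k$ with $k\notin J$, possibly $k=0$ (put $\hat x_0=0$). Then $v_i(k,\hat x_k)>v_i(j,x_j)$ for all $j\in J$. This follows from (2) if the cell of $k$ is long, and from contentment otherwise. So only members of $\bigcup_{j\in J}S_j$ can have a favorite in $J$ at $[x,\hat x]_J$. No task is overfull, which gives (B1).

To prove (B2), consider the moment just after the last raise of a task in $J$. The levels $x'$ at that moment equal $x$ on $J$ and are at most $x$ elsewhere. By (1), which is strict for the task just raised, the coalitions in $J$ then have more than $\sum_{j\in J}s(x_j^-)$ members. By (2), each of these members has a favorite in $J$ at $[x^-,x']_J$. Lemma 1(a) now gives
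$$z_J([x^-,x]_J)\ge z_J([x^-,x']_J)>0 .\qquad∎$$

### D. Convergence to a Nash Stable Partition

For the analysis, fix a balanced point $y$ of the *full* grid, in which $G_j=\{0,\dots,N\}$. It exists by Lemma 3. For nonempty $J$, with indicator vector $\mathbf 1_J$, it satisfies
$$z_J(y)\le0,\qquad\text{and}\qquad z_J(y-\mathbf 1_J)>0\ \text{ if } y>0\text{ on }J.\tag{3}$$

A balanced point of a coarse grid need not be close to $y$. The next lemma shows that it still locates one coordinate of $y$.

**Lemma 4.** *Let $x$ be a balanced point of any grid, with at least one long cell. Then $y_j\in C_j(x)$ for some $j$ whose cell is long.*

*Proof.* Suppose not. Then, for short and long cells alike,
$$y_j\le x_j\ \Rightarrow\ y_j\le\hat x_j,\qquad\qquad y_j<x_j\ \Rightarrow\ y_j\le x_j^- .$$

Suppose that $J=\{j:y_j>x_j\}$ is nonempty. The vector $[x,\hat x]_J$ is at most $y-\mathbf 1_J$ on $J$ and at least $y-\mathbf 1_J$ elsewhere. Lemma 1(a) and (3) give $z_J([x,\hat x]_J)>0$, contradicting (B1). Hence $y\le x$.

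Now let $J=\{j:y_j<x_j\}$. It contains every task with a long cell, so it is nonempty, and $x>0$ on $J$. The vector $[x^-,x]_J$ is at least $y$ on $J$ and equals $y$ elsewhere. Thus $z_J([x^-,x]_J)\le z_J(y)\le0$, contradicting (B2). ∎

The algorithm cannot tell which long cell is correct. It increases the weight of all of them and places the next grid at weighted quantiles.

> **Algorithm 2: Allocation with an integer parameter $\lambda\ge2$**
>
> Let $K=2m\lambda$, and set $w_j(\ell)=1$ for all tasks $j$ and levels $\ell$. Repeat the following *phase*.
>
> 1. For each $j$, let $W_j=\sum_\ell w_j(\ell)$. For $k=1,\dots,K$, let $g_{jk}$ be the least level $g$ with $\sum_{\ell\le g}w_j(\ell)\ge kW_j/K$. Let $G_j$ consist of $0$ and all nonnegative numbers $g_{jk}$ and $g_{jk}-1$.
> 2. Find a balanced point $x$ of this grid.
> 3. If all its cells are short, every agent outputs $F_i(x)$, and the algorithm stops.
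> 4. Otherwise, for every long cell $C_j(x)$, multiply $w_j$ by $\lambda$ on that cell.

Note that $g_{jK}=N$ and $|G_j|\le2K+1$.

**Theorem 1** (*Convergence*). *Under Assumption 1, whichever balanced points are used, Algorithm 2 outputs a Nash stable partition within*
$$1+\frac{4m\log(n^2+1)}{\log\lambda}$$
*phases.*

*Proof.* The output is Nash stable by Lemmas 2 and 1(c).

Each $g_{jk}$ forms a short cell, and every interval of weight at least $W_j/K$ contains some $g_{jk}$. Hence a long cell has weight less than $W_j/K$. Step 4 therefore multiplies $\prod_jW_j$ by at most $(1+\lambda/K)^m\le e^{1/2}$. By Lemma 4, it multiplies $\prod_jw_j(y_j)$ by at least $\lambda$.

After $R$ executions of Step 4,
$$\lambda^R\le\prod_jw_j(y_j)\le\prod_jW_j\le(N+1)^me^{R/2}.$$
Since $\ln\lambda-\frac12\ge\frac14\ln\lambda$ for $\lambda\ge2$, we get $R\le4m\log(N+1)/\log\lambda$. ∎

### E. Decentralized Algorithm

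The agents first elect a root and build a breadth-first tree. This takes $O(d_G)$ steps with $O(\log n)$-bit messages [19]. They add subtree sizes up the tree to learn $n$, and pass ranges down the tree to number themselves $1,\dots,n$.

A *sweep* sends a list of $O(\log n)$-bit integers down the tree and adds a list of counts up the tree. Entries can be pipelined, so a sweep with lists of $P$ bits takes $O(d_G+P/B)$ steps.

The root stores the grid and the weights. Each weight function is constant on $O(m\log n)$ intervals and has $O(m\log n)$-bit values.

One iteration of Algorithm 1 needs one sweep. The census $M$ is added up the tree, and each agent remembers the matrices of its children. From $M$ alone, the root computes the number $f_{jk}\le M_{jk}$ of agents that should move from $j$ to $k$, and the next levels. It sends both down the tree. Each agent divides the quota $f_{jk}$ it receives among itself and its children, within their reported counts. The selected agents change their tentative task, and the next census begins.

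## IV. Analysis

### A. Algorithmic Complexity (Scalability)

**Theorem 2** (*Upper bounds*). *Under Assumptions 1–3, Problem 1 has deterministic algorithms with the following guarantees.*

(a) *For every $m$, the number of time steps is*
$$O\!\Big(m^3\log n\,\Big(d_G+\frac{m^2\log n}{B}\Big)\Big).$$
*After the tree is built, each link carries $O(m^5\log^2n)$ bits in total. Each agent evaluates $O(m^3\log n)$ utilities and does work polynomial in $m$ and $\log n$ per incident link.*

(b) *For fixed $m$ and $d_GB\ge\log^2n$, the number of time steps is*
$$O\!\Big(d_G\Big(1+\frac{\log n}{\log(d_GB)}\Big)\Big).$$

*Proof.* (a) Take $\lambda=2$ and find balanced points by Algorithm 1. There are $O(m\log n)$ phases by Theorem 1. Each has $O(m^2)$ sweeps by Lemma 3, and each sweep carries $O(m^2\log n)$ bits. An agent evaluates $m$ utilities at the start of a phase and one after each raise. Rebalancing takes polynomial time, because each cycle removes an arc.

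(b) The root knows the depth $d'$ of the tree, and $d_G/2\le d'\le d_G$. Take
$$\lambda=2+\big\lfloor(d'B)^{1/(2m)}\big\rfloor .$$
In each phase, the root broadcasts the grid. The agents then add up their favorites at *every* grid point. This table has at most $m(4m\lambda+1)^m=O(\sqrt{d_GB})$ counts, hence $O(d_GB)$ bits. The sweep therefore takes $O(d_G)$ steps.

The table determines (B1) and (B2). The root searches it for a balanced point, which exists by Lemma 3. Since $\log\lambda=\Omega(\log(d_GB))$, Theorem 1 gives the bound. ∎

**Corollary 1** (*Few agent types*). *Suppose that Assumption 1 holds and that the agents fall into $\tau$ types with identical utilities, whose multiplicities are given in binary. One processor can find the number of agents of each type at each task in a Nash stable partition, using time and utility comparisons polynomial in $\tau$, $m$ and $\log n$.*

*Proof.* Number the agents type by type and simulate the algorithm of Theorem 2(a). Store intervals of agents that share a type, a coalition and all quotes. A raise adds at most one breakpoint, since $q_i(\ell)$ is monotone in $i$ and takes at most two values. A rebalancing adds at most $(m+1)^2$ breakpoints if each quota is filled by the lowest-numbered eligible agents. So a phase uses $O(\tau+m^4)$ intervals. ∎

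### B. Optimality of the Running Time

For the lower bounds, an algorithm *runs in $T$ steps* if, on every admissible instance, the agents' choices after $T$ steps are correct with probability at least $2/3$. Shared randomness and unlimited local computation are allowed.

We need a standard round elimination statement [16], [17], which we prove for completeness. Take a complete $\kappa$-ary tree of depth $2r+1$. Each internal node holds an independent uniform pointer to one of its children. Alice knows the pointers at even depths, and Bob knows those at odd depths. The *target* is the leaf reached by following pointers from the root.

**Lemma 5.** *Suppose that in each of $r$ rounds the players simultaneously send each other $\mu$ bits. Any rule that guesses the target from the transcript succeeds with probability at most $1/\kappa+2r\sqrt{\mu/\kappa}$.*

*Proof.* Let $\epsilon_r$ be the best success probability. Random bits can be fixed by averaging, so we may assume that the protocol is deterministic. Clearly $\epsilon_0=1/\kappa$.

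For $r\ge1$, let $Q$ consist of the pointers at depths 0 and 1. They select a node $\nu$ at depth 2. Let $X$ and $Y$ be the two players' pointers in the subtree of $\nu$, and let $Z_A,Z_B$ be their first messages.

Given the root pointer, Alice's inputs in the $\kappa$ candidate subtrees are independent. Their mutual informations with $Z_A$ thus sum to at most $\mu$. Bob's pointer selects one of these subtrees uniformly and independently of Alice's input. Hence $I(X;Z_A\mid Q)\le\mu/\kappa$.

Likewise, Bob's depth-1 pointers determine $\kappa$ candidate subtrees, and the root pointer selects one independently of his input. Hence $I(Y;Z_B\mid Q)\le\mu/\kappa$.

Conditioned on $(Q,Z_A,Z_B)$, the players' inputs remain independent. By Pinsker's and Jensen's inequalities, the conditional law of $(X,Y)$ is within expected total variation distance $2\sqrt{\mu/\kappa}$ of uniform.

Each value of $(Q,Z_A,Z_B)$ gives an $(r-1)$-round protocol for depth $2r-1$. The players place their inputs in the subtree of $\nu$. They privately sample their other pointers from the conditional laws, acting arbitrarily if this is impossible, and run the remaining rounds. Averaging gives $\epsilon_{r-1}\ge\epsilon_r-2\sqrt{\mu/\kappa}$. ∎

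**Theorem 3** (*Lower bound*). *Let $3\le d\le n/2$ and $B\ge\log n$. There is a tree network with $n$ agents and diameter $d$ on which every algorithm for Problem 1 under Assumptions 1–3 needs*
$$\Omega\!\Big(d\Big(1+\frac{\log n}{\log(dB)}\Big)\Big)$$
*steps. This holds for every $m\ge1$, even if the agents know the network.*

*Proof.* We use one task and give all other tasks negative utility. Agent $a_i$ has an integer threshold $\theta_i\ge0$ and utility $u_i(t_1,p)=\theta_i+\frac12-p$.

Let $H(p)$ be the number of thresholds that are at least $p$. A Nash stable coalition of size $p$ satisfies $H(p+1)\le p\le H(p)$. Since $H$ is non-increasing,
$$H(p^*)=p^*\quad\Longrightarrow\quad\text{every Nash stable partition has }|S_1|=p^*.\tag{4}$$

*The network.* Join two hubs by a path of $d-2$ links. Attach the other agents to the hubs as evenly as possible, so that each hub has at least $n/4$ attached agents. Thresholds are zero unless stated otherwise. Suppose that an algorithm runs in $T$ steps.

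First, $T\ge d$. Give threshold 1 to an attached agent at one end, and threshold 0 or 2 to an attached agent at the other end. The first agent must work in the former case and must not work in the latter. It cannot distinguish the cases in fewer than $d$ steps.

*Simulation.* Alice simulates one hub and its attached agents, and Bob simulates the other. Both keep the states of the interior path agents. The next $d-2$ messages that one hub sends into the path do not depend on the current state of the other side. Exchanging these messages therefore advances the simulation by $d-2$ steps. In one further round, the players announce how many of their agents work. Thus the transcript determines $|S_1|$ after
$$r=\lceil T/(d-2)\rceil+1\le 5T/d$$
rounds with $\mu=d(B+1)$ bits per message.

*Encoding.* Put $\kappa=16r^2\mu$, $h=2r+1$, $\omega_e=(4\kappa)^{h-e}$ and $C=\omega_0$. Suppose that $8C\le n$.

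Write a leaf of the pointer tree as $\sigma\in\{0,\dots,\kappa-1\}^h$. Let $\pi_e(\sigma)$ be the pointer stored at the node $(\sigma_1,\dots,\sigma_{e-1})$. With sums over $1\le e\le h$, define $P(\sigma)=\sum_e\omega_e\sigma_e$ and
$$H_A(\sigma)=C-P(\sigma)+3\sum_{e\text{ odd}}\omega_e\pi_e(\sigma),\qquad H_B(\sigma)=C-P(\sigma)+3\sum_{e\text{ even}}\omega_e\pi_e(\sigma).$$
Alice knows $H_A$, and Bob knows $H_B$. For $0\le e\le h$,
$$(\kappa-1)\sum_{e'>e}\omega_{e'}<\omega_e/4.\tag{5}$$
Taking $e=0$ shows that $H_A$ and $H_B$ lie between $0$ and $2C$.

If two leaves first differ at position $e$, they share $\pi_1,\dots,\pi_e$. By (5), the later positions change $P$, $H_A$ and $H_B$ by less than $\omega_e$ each. So in lexicographic order, $P$ is strictly increasing and $H_A,H_B$ are strictly decreasing.

For $1\le k\le2C$, Alice gives her $k$-th attached agent the threshold
$$\max\{2C+P(\sigma):H_A(\sigma)\ge k\},$$
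or zero if this set is empty. Bob does the same with $H_B$. Then $H(2C+P(\sigma))=H_A(\sigma)+H_B(\sigma)$ for every leaf $\sigma$.

At the target $\sigma^*$, we have $\pi_e(\sigma^*)=\sigma_e^*$ for all $e$, so this sum equals $2C+P(\sigma^*)$. By (4), the stable coalition size is $2C+P(\sigma^*)$, which identifies $\sigma^*$.

The players thus find the target with probability at least $2/3$. Lemma 5 bounds this probability by $1/16+1/2$, a contradiction. Therefore
$$8\,(64r^2\mu)^{2r+1}>n .$$
Either $r\ge\log n$, or $r\le B$ and $64r^2\mu\le(dB)^{O(1)}$. In both cases $r=\Omega(\log n/\log(dB))$. The theorem follows from $T\ge rd/5$ and $T\ge d$. ∎

### C. Suboptimality

The *global utility* is the sum of all agents' utilities. Suppose that Assumption 1 holds and that adding an agent to a coalition never lowers that coalition's total utility. Then a Nash stable partition attains at least half of the optimal global utility [1, Theorem 4]. That proof does not depend on how the partition was found, so the guarantee applies to our output.

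### D. Robustness in Asynchronous Environments

Once the tree is built, an agent acts only after hearing from its parent or from all its children. The algorithms therefore remain correct under arbitrary finite message delays. If the agents, tasks or links change, the procedure must be restarted. Memberships are tentative during the run, so no robot needs to travel before it ends.

## V. Task Allocation Outside the Assumptions

In the *set disjointness* problem, Alice and Bob hold sets $X,Y\subseteq\{1,\dots,b\}$ and must decide whether they intersect. Every randomized protocol with error at most $1/3$ needs $\Omega(b)$ bits [20]. Part (c) below adapts an argument for counting in directed networks [21].

**Theorem 4.** *Each of the following problems needs $\Omega(n/B)$ steps on some network with at most $n$ agents and diameter at most 3, even with one task.*

(a) *Finding a Nash stable partition, promised to exist, when utilities are single-peaked in the coalition size and links are bidirectional.*

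(b) *Finding a partition of maximum global utility under Assumptions 1–3.*

(c) *Finding a Nash stable partition under Assumption 1 on a strongly connected directed network, where each agent broadcasts $B$ bits per step and knows neither the number of agents nor who hears it.*

*Proof.* In each case $b=\Theta(n)$. The players decide disjointness by simulating the algorithm with $O(B)$ bits per step and $O(\log n)$ further bits. For (a) and (b), the network consists of two stars with adjacent centers. Each player simulates one star, and at the end they compute $p=|S_1|$.

(a) Each agent *accepts* an interval of sizes. Its utility is $1$ on that interval and $-1$ elsewhere. There are $2b$ public agents, each accepting all sizes from some starting point onward. One starts at $1$, two start at each of $3,5,\dots,2b-1$, and one starts at $2b+1$.

Alice has $b$ further agents. Her $k$-th agent accepts $\{2k-1,2k\}$ if $k\notin X$, and nothing otherwise. Bob has $b$ agents defined in the same way from $Y$. There are three cases.

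- If $p>2b$, fewer than $p$ agents accept $p$, so the partition is unstable.
- If $p\le2b$ is even, some public agent accepts $p+1$ but not $p$. It deviates whether or not it is working.
- If $p=2k-1$ with $k\le b$, stability requires every agent that accepts $2k$ to be working. Exactly $2k-1$ public agents accept $2k$, so $k\in X\cap Y$. Conversely, if $k\in X\cap Y$, these public agents form a stable coalition.

So a stable partition exists exactly when the sets intersect, and its size names a common element. The players run the algorithm for its allotted time and check the element named.

(b) Use $n=b+1\ge3$ agents. Alice's center has utility $4n-p+\mathbf 1[p-1\in X]$, and Bob's center has utility $4n-p+\mathbf 1[p-1\in Y]$. All other agents have constant utility 2. These utilities are non-increasing in $p$.

If both centers work, the global utility is
$$8n-4+\mathbf 1[p-1\in X]+\mathbf 1[p-1\in Y].$$
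Otherwise it is at most $6n<8n-4$. So an optimal partition has $p-1\in X\cap Y$ whenever the sets intersect.

(c) There are two hubs that hear each other, and one agent for each $k\in X\cup Y$. Agent $k$ hears both hubs. Alice's hub hears it if $k\in X$, and Bob's hub hears it if $k\in Y$. This network is strongly connected, with diameter at most 2.

Bob's hub has constant utility $-1$, and the non-hub agents have constant utility $1$. Bob sends $|Y|$ to Alice, whose hub has utility $|X|+|Y|+\frac12-p$. In the unique Nash stable partition, her hub works exactly when $|X\cup Y|<|X|+|Y|$, that is, when the sets intersect.

The players exchange only the hubs' broadcasts. From these, each can simulate every agent that its own hub hears. ∎

## VI. Conclusion

This paper showed that socially inhibited agents on a fixed bidirectional network can reach an exactly Nash stable partition in $O(m^3\log n)$ sweeps, each carrying $O(m^2\log n)$ bits per link. For a fixed number of tasks, $B\ge\log^2n$ and $3\le d_G\le n/2$, the running time was determined up to a constant factor. Social inhibition was known to guarantee that an agreement exists. It also makes the agreement exponentially cheaper to find than under general single-peaked utilities.

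The results are worst-case bounds, and no experiments were run. They improve on the bound of [1] when the swarm is large compared with the number of tasks. The best dependence on $m$ remains open. So does the question of whether similar bounds hold when links or agents fail during the run.
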